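# Coded Distributed Computing with Idle-Node Relaying: A Square-Root Law for Linear Shuffling in Short Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MapReduce on $K$ half-duplex wireless nodes, where each data packet is mapped by up to $t$ nodes. Parrinello, Lampiris and Elia showed that groups of $L$ nodes mapping identical data keep the shuffling speedup $t$ of Coded MapReduce with far fewer packets. Their scheme leaves $K-t-L$ nodes idle in every slot. We ask what these nodes can contribute by repeating what they overhear, and whether grouping is then still free.

We assume a static generic channel, perfect channel knowledge, high SNR and linear processing. For shuffling in rounds of at most two slots, the optimal speedup is $\frac12\sqrt{Kt/L}+O(t)$, and this is reached with no additional packets. When $tL=o(K)$, relaying thus gains an unbounded factor, and grouping costs a factor asymptotic to $\sqrt L$. Rounds of any fixed length improve on this by at most a constant factor. For $t=\lfloor K^\theta\rfloor$ with fixed $0<\theta<1$ and $\eta>0$, a different assignment gives speedup $K^{-\eta}\sqrt{Kt}$ with polynomially many packets. If map and reduce times are linear in the data size, the best execution time with rounds of bounded length scales as $K^{-2/3}$, against $K^{-1/2}$ with one-slot rounds.

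## I. Introduction

MapReduce [1] spreads a computation over $K$ nodes in three phases:

1. in the *mapping phase*, each node turns each of its data packets into $K$ intermediate values, one for each node;
2. in the *shuffling phase*, each node obtains the values meant for it from the packets it did not map;
3. in the *reduce phase*, each node computes its output from these values.

### A. Coding against the communication bottleneck

Suppose that each node maps a fraction $\gamma=t/K$ of a dataset of size $F$. In the notation of [3], the execution time is
$$T_{\rm tot}=T_{\rm map}(\gamma F)+T_{\rm com}+T_{\rm red}(F/K).\tag{1}$$
Uncoded shuffling takes $T_{\rm com}=(1-\gamma)T_c$, where $T_c$ is the time needed to send all intermediate values over one link. Coded MapReduce [2] divides this by $t$, but it cuts the dataset into $t\binom Kt$ packets.

### B. Node cooperation and later developments

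The Group-based Coded MapReduce (GCMR) algorithm of Parrinello, Lampiris and Elia [3], which builds on [4], gives the same packets to all $L$ nodes of a group. It keeps the speedup $t$ with only $\frac tL\binom{K/L}{t/L}$ packets.

For full-duplex nodes, Li, Chen and Wang [5] showed that the best one-shot linear speedup is $\min\{K,2t\}$. Peter, Namboodiri and Rajan [6] attained it with few packets.

Interference alignment gives speedups of order $K$ [7]–[9], also for half-duplex nodes [8]. Those schemes rely on asymptotically long symbol extensions of a time-varying channel, and so split each intermediate value into an unbounded number of pieces. We do not improve on them in that regime. We work in the regime of [3], where the number of pieces is limited, and we need no channel variation.

### C. The idle nodes

Each GCMR transmission involves $L$ senders and $t$ receivers. The other nodes hear it and discard what they hear, although they could act as relays. By the interference neutralization of Rankov and Wittneben [10], $n(n-1)+1$ amplify-and-forward relays can separate $n$ source–destination pairs in two slots. Applied to uncoded shuffling, this gives a speedup of about $\frac12\sqrt K$. The best speedup we know of from earlier schemes without asymptotic alignment is therefore $O(t+\sqrt K)$.

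We show that relaying and coding combine to give more. Neutralization uses about one relay for each pair of a transmitting antenna and a receiver. Running $m$ GCMR transmissions together takes about $mL\cdot mt$ relays and delivers $mt$ values in two slots. The resulting speedup is about $\frac12\sqrt{Kt/L}$. For $L=1$ and $t\approx\sqrt K$, this is of order $K^{3/4}$, where the earlier schemes give $K^{1/2}$.

Most of the work lies in the matching converse, which covers arbitrary linear relaying and every grouped assignment. The converse shows that grouping now has a price, so we also give another way to keep the number of packets polynomial.

### D. Channel model: Linear rounds in a D2D setting

*Channel.* Each node has one antenna and is half-duplex. A listening node $k$ receives $\sum_l h_{kl}x_l$ plus unit-power noise. The matrix $\mathbf H=(h_{kl})$ is drawn from a density on $\mathbb C^{K\times K}$, stays fixed, and is known to all nodes. Its diagonal is immaterial, because a node knows its own signal. Almost surely the entries of $\mathbf H$ are algebraically independent over $\mathbb Q$, and we assume this throughout. In particular, all minors of $\mathbf H$ are nonzero.

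*Assignments.* An assignment of *redundancy* $t<K$ cuts the dataset into $S$ equal packets. Each packet is mapped by between $1$ and $t$ nodes, and each node maps at most $\gamma S$ packets. For $L$ dividing $K$ and $t$, the assignment is *$L$-grouped* if the nodes form groups of $L$ whose members map the same packets. Every assignment is $1$-grouped.

Packet $s$ yields an equal-sized value $W_s^k$ for each node $k$. This value is a *demand*, with destination $k$, if node $k$ did not map packet $s$. Each demand is encoded into one codeword of rate $\log P-O(1)$, which occupies one *slot*. The power $P$ tends to infinity for fixed $K$. Values are never split, so $S$ accounts for all subpacketization.

*Rounds.* The demands are partitioned into rounds. In each slot of a round, a node either listens or transmits. It may transmit any linear combination of the round's codewords that it has mapped and the signals it heard earlier in the round. At the end, each destination recovers its codewords, up to noise, by linearly combining what it heard and what it mapped. The coefficients may depend on $\mathbf H$ in any way, but not on $P$. Noise amplification and power normalization therefore affect only the $O(1)$ term.

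With $N$ demands, the *speedup* $g$ is $N$ divided by the total number of slots. Thus
$$T_{\rm com}=\frac{N}{KS}\cdot\frac{T_c}{g},\qquad 1-\gamma\le\frac N{KS}\le1.\tag{2}$$

### E. Notation

We write $[K]=\{1,\dots,K\}$, $K'=K/L$ and $\kappa=t/L$. Row $k$ of $\mathbf H$ is $\mathbf h_k^T$, and $\mathbf e_j$ is the $j$th unit vector. We denote by $g_\ell$ the supremum of the speedup over all $L$-grouped assignments of redundancy $t$, with any $S$, when every round has at most $\ell$ slots.

## II. Main results

As a baseline, $g_1=t$ for every $L$. GCMR achieves this value, and the converse is Step 1 of Section IV-C. With one-slot rounds, GCMR is thus optimal and grouping is free. A second slot changes both facts.

**Theorem 1.** *With linear rounds of at most two slots, the optimal speedup over $L$-grouped assignments is*
$$g_2=\frac12\sqrt{\frac{Kt}{L}}+O(t),$$
*with an absolute implied constant. The lower bound is achieved with the assignment and subpacketization of GCMR. Specifically, let $M=\binom{K'}{\kappa+1}$. Every integer $m\ge2$ with*
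$$mt(mL-1)+mL<K\tag{3}$$
*gives the speedup $\dfrac{tM}{2\lceil M/m\rceil}\ge\dfrac{mt}2-t$.*

*Proof.* The scheme is in Sections III-A to III-D, and the converse is in Section IV-C. ∎

Since also $g_2\ge t$, we have $g_2=\Theta(t+\sqrt{Kt/L})$ for all parameters. Longer rounds allow multi-hop relaying and relaying by the destinations, but for bounded length they do not change this order.

**Theorem 2.** *With linear rounds of at most $\ell$ slots,*
$$g_\ell\le21\,\ell^6\max\left\{t,\sqrt{Kt/L}\right\}.$$
*This also holds for full-duplex nodes.*

*Proof.* See Section IV-B. ∎

The largest speedup in Theorem 1 needs $L=1$, and hence $t\binom Kt$ packets. Almost all of it is available with polynomially many.

**Theorem 3.** *Fix $0<\theta<1$ and $\eta>0$, and let $t=\lfloor K^\theta\rfloor$. There is $C=C(\theta,\eta)$ such that, for all large $K$, some assignment of redundancy $t$ with $S\le K^C$ achieves speedup at least $K^{-\eta}\sqrt{Kt}$ with linear two-slot rounds.*

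*Proof.* See Section III-E. ∎

**Corollary 1.** *Let $T_{\rm map}$ and $T_{\rm red}$ be linear, with $T_{\rm map}(F)/T_c$ and $T_{\rm red}(F)/T_c$ fixed and positive. Fix $\ell\ge2$. The infimum of $T_{\rm tot}/T_c$ over $t$, assignments and linear rounds is:*

- *(a) $\Theta(K^{-1/2})$ with one-slot rounds;*
- *(b) $\Theta(K^{-2/3})$ with rounds of at most $\ell$ slots;*
- *(c) $O(K^{-2/3+\eta})$ with two-slot rounds and $S\le K^{C(\eta)}$, for each fixed $\eta>0$;*
- *(d) $\Omega(K^{-1/2})$ with rounds of at most $\ell$ slots, if only GCMR assignments with $S\le K^C$ are allowed, for any fixed $C$.*

*Proof.* We may assume $t\le K/2$. Then (1) and (2) give $T_{\rm tot}/T_c=\Theta(t/K+1/g)$. Part (a) follows from $g_1=t$.

Theorem 2 gives $g=O(\sqrt{Kt})$, and so the lower bound in (b). Theorems 1 and 3 with $t=\lfloor K^{1/3}\rfloor$ and $L=1$ give the upper bounds in (b) and (c).

For (d), we may assume $t\le\sqrt K$. Then $S\ge\binom{K'}{\kappa}\ge(K/t)^\kappa\ge K^{\kappa/2}$, so $\kappa\le2C$. Theorem 2 now gives $g=O(\sqrt K)$. ∎

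## III. Description of scheme

### A. Dataset assignment and map phases

These phases are those of [3]. The groups are $\mathcal G_1,\dots,\mathcal G_{K'}$. There is one packet $W_{\tau,\sigma}$ for each $\kappa$-subset $\tau\subset[K']$ and each $\sigma\in\tau$. Group $\mathcal G_i$ maps the packets with $i\in\tau$.

### B. Shuffle phase

GCMR has one transmission $(\mathcal Q,i)$ for each $(\kappa+1)$-subset $\mathcal Q\subseteq[K']$ and each $i\in\mathcal Q$. In it, group $\mathcal G_i$ sends
$$\sum_{p\in\mathcal Q\setminus\{i\}}\mathbf H_{i,p}^{-1}\left(W^k_{\mathcal Q\setminus\{p\},\,i}\right)_{k\in\mathcal G_p},\tag{4}$$
where $\mathbf H_{i,p}$ is the channel from $\mathcal G_i$ to $\mathcal G_p$. A node of $\mathcal G_p$ has mapped the values in all terms other than term $p$. It cancels those terms and is left with its own value. Each transmission serves $t$ demands, and each demand is served once.

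The next lemma runs several such transmissions together. It adapts the neutralization of [10] to multicast, and saves relays by also using what the receivers hear in the first slot.

**Lemma 1.** *Let $m\ge2$, and let $\mathcal A_1,\dots,\mathcal A_m$ (senders) and $\mathcal B_1,\dots,\mathcal B_m$ (receivers) be pairwise disjoint nonempty sets of nodes. Suppose there are $a$ senders and $n$ receivers in total, and that $n(a-1)+a<K$. If each sender $l$ holds a signal $x_l$, then in two slots every node $k\in\mathcal B_p$, for every $p$, can obtain $\sum_{l\in\mathcal A_p}h_{kl}x_l$ up to noise.*

*Proof.* There are at least $R=n(a-2)+1$ other nodes. We use $R$ of them as relays.

*a) Transmission.* In slot 1 the senders transmit $\mathbf x\in\mathbb C^a$. In slot 2, relay $r$ sends $c_r$ times what it heard. The receivers then observe $\mathbf G\mathbf x$, where
$$\mathbf G=\sum_r c_r\mathbf b_r\mathbf a_r^T\in\mathbb C^{n\times a}.$$
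Here $\mathbf a_r$ lists the gains from the senders to $r$, and $\mathbf b_r$ lists the gains from $r$ to the receivers.

For $k\in\mathcal B_p$, let $\mathbf g_k\in\mathbb C^a$ list the gains from the senders to $k$. Let $\mathbf f_k$ be $\mathbf g_k$ with the entries outside $\mathcal A_p$ set to zero. These two vectors are linearly independent. Hence the matrices whose row $k$ has the form $\lambda_k\mathbf f_k^T+\mu_k\mathbf g_k^T$, for every $k$, form a space $\mathcal W$ of dimension $2n$. Let $\mathcal W_k$ be its hyperplane $\lambda_k=0$.

Rank-one matrices span $\mathbb C^{n\times a}$, so some $R=na-(2n-1)$ of them extend a basis of $\mathcal W_k$ to a basis of $\mathbb C^{n\times a}$. The vectors $\mathbf a_r,\mathbf b_r$ consist of distinct entries of $\mathbf H$, none of which enters the definition of $\mathcal W_k$. The determinant that tests whether the $\mathbf b_r\mathbf a_r^T$ give such an extension is thus a nonzero integer polynomial in the entries of $\mathbf H$, and it does not vanish.

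So $\mathcal V=\operatorname{span}\{\mathbf b_r\mathbf a_r^T\}$ is a complement of every $\mathcal W_k$. Since $\dim\mathcal V+\dim\mathcal W=na+1$, we can choose the $c_r$ so that $\mathbf G$ is a nonzero element of $\mathcal V\cap\mathcal W$. This $\mathbf G$ lies in no $\mathcal W_k$, so every $\lambda_k$ is nonzero.

*b) Decoding.* Node $k$ subtracts $\mu_k$ times its first observation from its second, and obtains $\lambda_k\mathbf f_k^T\mathbf x$. ∎

To schedule the transmissions we use Baranyai's theorem [11]. It states that, for any positive integers $a_1,\dots,a_s$ with sum $\binom vu$, the $u$-subsets of $[v]$ can be partitioned into classes of these sizes, so that each point lies in $\lfloor a_ju/v\rfloor$ or $\lceil a_ju/v\rceil$ sets of class $j$.

Condition (3) implies $m(\kappa+1)\le K'$. Hence the $M$ sets $\mathcal Q$ split into $\lceil M/m\rceil$ classes, each consisting of at most $m$ pairwise disjoint sets. We give each class $\kappa+1$ two-slot rounds. In the $j$th round, the $j$th group of each $\mathcal Q$ in the class sends (4).

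By (3), Lemma 1 applies with $a\le mL$ and $n\le mt$. A class with a single set needs no relays. Every receiver obtains the signal it would have heard in GCMR, and decodes as before.

### C. Reduce phase

All demands have now been served, and each node computes its output as in [3].

### D. Calculation of shuffling delay

The scheme serves $t(\kappa+1)M$ demands in $2(\kappa+1)\lceil M/m\rceil$ slots. By (3), $M\ge K'\ge m(m-1)\ge m^2/2$. The speedup is therefore
$$\frac{tM}{2\lceil M/m\rceil}\ge\frac{mt}2\left(1-\frac mM\right)\ge\frac{mt}2-t.$$

If $K>4tL$, take $m=\lceil\sqrt{K/(tL)}\,\rceil-1\ge2$. The left side of (3) is then at most $m^2tL<K$, and we get
$$g_2\ge\tfrac12\sqrt{Kt/L}-\tfrac32t.$$
If $K\le4tL$, GCMR itself gives $g_2\ge t\ge\frac12\sqrt{Kt/L}$.

### E. Extension to polynomial subpacketization

We now prove Theorem 3. The assignment combines the small-intersection designs of Nisan and Wigderson [12] with the coordinate-based coded delivery of [13]. Placements defined through distances between words appear in [14], [15]. What relaying needs in addition is that the multicast sets can be arranged into partitions of the nodes.

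*a) Parameters.* We may assume $\eta<\theta/2$. Choose $0<\epsilon<\frac12$ whose binary entropy $\xi$ satisfies $1/(1-\xi)\le1+\eta$. Let $w$ be the least odd integer with $2^{-(1-\xi)w}\le t/(2K)$, and set $c=K2^{-w}$. Then
$$K^{1-\theta}\le2^w\le4(2K/t)^{1+\eta},\qquad c\ge tK^{-\eta}/8.$$

Fix an integer $q$ with $\epsilon\log_2q\ge1+2/(1-\theta)$. Two random words of $[q]^w$ agree in more than $\epsilon w$ positions with probability at most $2^wq^{-\epsilon w}\le K^{-2}$. So there are $K$ words that pairwise agree in at most $\epsilon w$ positions. The $k$th word selects one cell in each row of a $w\times q$ array. We call these cells the *window* of node $k$.

*b) Assignment.* The packets are indexed by the binary $w\times q$ arrays, so $S=2^{wq}=K^{O(1)}$. Give each node $k$ an offset $\pi_k\in\mathbb F_2^w$. Let $\phi_k(Z)\in\mathbb F_2^w$ be $\pi_k$ plus the content of array $Z$ in window $k$. Node $k$ maps $Z$ if $\phi_k(Z)$ has Hamming weight at most $\epsilon w$. It thus maps at most a fraction $2^{-(1-\xi)w}\le t/(2K)$ of the packets.

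Let $\mathcal C_Z=\{k:\phi_k(Z)=0\}$, and draw the offsets independently and uniformly. For fixed $Z$, the size of $\mathcal C_Z$ is binomial with mean $c$. The number of nodes mapping $Z$ is binomial with mean at most $t/2$. By Chernoff's bound, except with probability $2e^{-c/8}+e^{-t/6}$, we have $c/2\le|\mathcal C_Z|\le2c$ and at most $t$ nodes map $Z$.

Since $S$ is polynomial in $K$ and $c$ grows as a power of $K$, for large $K$ we can fix offsets for which this holds for every $Z$. The nodes of $\mathcal C_Z$ map $Z$, so the assignment has redundancy $t$.

*c) Multicasts.* Let $Z\oplus_kv$ be the array obtained by adding $v\in\mathbb F_2^w$ to window $k$ of $Z$. Each demand can be written in exactly one way as $W^k_{Z\oplus_kv}$, with $k\in\mathcal C_Z$ and $v$ of weight greater than $\epsilon w$. Every other node of $\mathcal C_Z$ maps $Z\oplus_kv$, because its window shares at most $\epsilon w$ cells with window $k$.

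Split $\mathcal C_Z$ into two nonempty parts. A node in one part can send the sum of the codewords $W^k_{Z\oplus_kv}$ over all $k$ in the other part, and each such $k$ can decode. Two multicasts thus serve all demands with a given pair $(Z,v)$.

*d) Rounds.* Consider the $2^w$ arrays that are constant along each row. Adding the one with row values $u\in\mathbb F_2^w$ to $Z$ adds $u$ to every $\phi_k(Z)$. So, as $Z$ runs over a coset of these arrays, the $2^w$ sets $\mathcal C_Z$ partition $[K]$.

Fix such a coset and a vector $v$. Take its sets $m=2^{(w-1)/2}$ at a time, with one multicast from each. Lemma 1 applies with $a=m$, since
$$n(a-1)+a<(n+a)a\le2cm^2=K.$$
Hence $2\cdot2^w/m$ two-slot rounds serve the $K$ demands belonging to this coset and this $v$. For large $K$ the speedup is
$$\frac{cm}4=\sqrt{\frac{Kc}{32}}\ge\frac{K^{-\eta/2}}{16}\sqrt{Kt}\ge K^{-\eta}\sqrt{Kt}.\qquad∎$$

### F. Example of the scheme

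Take $K=32$, $t=2$ and $L=1$ in Theorem 1, so that there are $992$ packets. Condition (3) allows $m=4$. Suppose that one class consists of $\{1,2,3\}$, $\{4,5,6\}$, $\{7,8,9\}$ and $\{10,11,12\}$.

In the first slot, node 1 sends $h_{21}^{-1}W^2_{\{1,3\},1}+h_{31}^{-1}W^3_{\{1,2\},1}$, while nodes 4, 7 and 10 send the corresponding sums. In the second slot, the 17 nodes $13,\dots,29$ repeat what they heard, with the gains of Lemma 1. Eight values are delivered. The whole shuffle serves $29760$ demands in $7440$ slots, which doubles the speedup from 2 to 4.

With $K=1000$ and $t=2$, the speedup is about 22 for $L=1$ and about 15 for $L=2$. GCMR gives 2 in both cases.

## IV. Converse

Fix a round of $\ell$ slots and ignore the noise. Demand $j$ has destination $d_j$. It is mapped by a set $\mathcal T_j$ of at most $t$ nodes, which is a union of at most $\kappa$ groups.

Let $\mathbf X_k$ have one row per slot and one column per demand, and contain the coefficients of the codewords in the signals sent by node $k$. Then
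$$\mathbf X_k=\mathbf V_k+\mathbf D_k\mathbf Y_k,\qquad\mathbf Y_k=\sum_lh_{kl}\mathbf X_l.\tag{5}$$
Here $\mathbf D_k$ is a strictly lower triangular $\ell\times\ell$ matrix, and column $j$ of $\mathbf V_k$ is zero unless $k\in\mathcal T_j$. Each demand $i$ has a decoding vector $\mathbf u_i\in\mathbb C^\ell$ with
$$\mathbf u_i^T\mathbf Y_{d_i}\mathbf e_j=\delta_{ij}\qquad\text{whenever }d_i\notin\mathcal T_j.\tag{6}$$
By (6), the decoding vectors of one destination are linearly independent. Let $\nu$ be the total number of nonzero entries in the matrices $\mathbf D_k$.

### A. Counting the constraints on the channel

As in feasibility bounds for interference alignment [16], [17], we compare constraints with free coefficients. Because destinations may relay, (6) is nonlinear in $\mathbf H$. We handle this by revealing the received signals before revealing $\mathbf H$, an algebraic analogue of Bolthausen's conditioning method [18].

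**Lemma 2.** *Let $\mathcal I$ be a set of demands with distinct destinations, and let $\mathcal J\subseteq\mathcal I$ have size $m$. Restrict $\mathbf V_k,\mathbf X_k,\mathbf Y_k$ to the columns in $\mathcal J$. Let $\mathcal R\subseteq\mathbb C^{\ell\times m}$ be the span of $\mathbf X_1,\dots,\mathbf X_K$, and let $r_i=\dim\{\mathbf u_i^T\mathbf M:\mathbf M\in\mathcal R\}$. Then*
$$\sum_{i\in\mathcal I}r_i\le\nu+\ell|\mathcal I|+3t\ell m+\frac{m^2\ell^2}4.\tag{7}$$
*The last term can be dropped if $\mathbf D_{d_i}=0$ for all $i\in\mathcal I$.*

*Proof.* We use the following fact. If a vector lies in an affine space of dimension $d$ defined over a field, then adjoining its entries raises the transcendence degree by at most $d$.

The entries of the $\mathbf V_k$, the $\mathbf D_k$ and the $\mathbf u_i$ with $i\in\mathcal I$ generate a field $\mathbb F$. Its transcendence degree over $\mathbb Q$ is at most $p=mt\ell+\nu+\ell|\mathcal I|$. Let $a_i$ count the $j\in\mathcal J$ with $j=i$ or $d_i\in\mathcal T_j$. Since the destinations are distinct, $\sum_ia_i\le m(t+1)$.

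Put $\rho=\dim\mathcal R$. We enlarge $\mathbb F$ in three steps.

1. Adjoin the reduced echelon basis of $\mathcal R$. This raises the transcendence degree by at most $\rho(m\ell-\rho)\le m^2\ell^2/4$.
2. Adjoin all the $\mathbf Y_k$. Each lies in $\mathcal R$. The zeros required by (6) place $\mathbf Y_{d_i}$ in a subspace of $\mathcal R$ of dimension at most $\rho-r_i+a_i$, defined over the field of step 1. This raises the degree by at most $K\rho-\sum_i(r_i-a_i)$.
3. Adjoin $\mathbf H$. By (5), the $\mathbf X_k$ already have entries in the field. Each row of $\mathbf H$ solves the linear system $\sum_lh_{kl}\mathbf X_l=\mathbf Y_k$, which has rank $\rho$. This raises the degree by at most $K(K-\rho)$.

The final field has transcendence degree at least $K^2$. Hence $\sum_i(r_i-a_i)\le p+m^2\ell^2/4$, which gives (7).

Now suppose that every $\mathbf D_{d_i}$ is zero. Adjoin to $\mathbb F$ only the $K-|\mathcal I|$ rows of $\mathbf H$ that do not belong to these destinations. By induction over the slots, (5) puts all entries of all $\mathbf X_k$ in this field. By (6), row $d_i$ of $\mathbf H$ satisfies at least $r_i-a_i$ independent linear equations over it. Hence $K^2\le p+K^2-\sum_i(r_i-a_i)$. ∎

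### B. Rounds of bounded length

**Lemma 3.** *A round of $\ell$ slots has at most*
$$\ell^2\max\left\{21\ell^4t,\ \sqrt{2\nu(\kappa+\ell^2)}\right\}$$
*distinct destinations.*

*Proof.* Choose one demand for each of the $n$ destinations. Repeatedly remove a set of demands whose decoding vectors form a basis of the span of the remaining decoding vectors. Each basis has at most $\ell$ elements. The spans are nested and nonzero, so at most $\ell$ of them are distinct. Thus some $b\ge n/\ell^2$ of the bases span the same space $\mathcal U$. Let $\mathcal I$ be the union of these $b$ sets of demands, so that $b\le|\mathcal I|\le b\ell$.

If $b\le21\ell^4t$, we are done. Otherwise set $m=\lceil b/(\kappa+\ell^2)\rceil$.

We choose $\mathcal J$ as in the acyclic-set bound of index coding [19]. Order the groups at random. Keep $j\in\mathcal I$ if the group of $d_j$ precedes all groups in $\mathcal T_j$, which has probability at least $1/(\kappa+1)$. Some order therefore keeps at least $m$ demands, and we let $\mathcal J$ consist of $m$ of them.

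If $i,j\in\mathcal J$ and the group of $d_i$ is not later than that of $d_j$, then $d_i\notin\mathcal T_j$. By (6), the rows $\mathbf u_i^T\mathbf Y_{d_i}$ with $i\in\mathcal J$ thus form a triangular $m\times m$ matrix with unit diagonal. All these rows lie in $\sum_{\mathbf u\in\mathcal U}\mathbf u^T\mathcal R$. Hence the $r_i$ sum to at least $m$ over each of the $b$ bases, and (7) gives
$$bm\le\nu+b\ell^2+3t\ell m+m^2\ell^2/4.$$

From $b>21\ell^4t$ we get $m\ge b/(2t\ell^2)\ge\frac{21}2\ell^2$ and $m\ell^2\le b+\ell^2\le\frac{22}{21}b$. The last three terms therefore sum to at most
$$\left(\tfrac2{21}+\tfrac3{21}+\tfrac{11}{42}\right)bm=\tfrac12bm.$$
So $bm\le2\nu$, and $b^2\le2\nu(\kappa+\ell^2)$. ∎

*Proof of Theorem 2.* Each destination decodes at most $\ell$ demands. The number of demands served per slot is therefore at most the number of destinations. Apply Lemma 3 with $\nu\le K\ell^2/2$ and $\kappa+\ell^2\le2\kappa\ell^2$. The resulting bound increases with $\ell$, so it also covers shorter rounds. The half-duplex constraint was never used. ∎

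### C. The leading constant for two slots

Let $\ell=2$. Collect row $s$ of all the $\mathbf V_k$ into a matrix $\mathbf V^{(s)}$ with $K$ rows. The transmissions in the two slots are
$$\mathbf X^{(1)}=\mathbf V^{(1)},\qquad\mathbf X^{(2)}=\mathbf V^{(2)}+\boldsymbol\Delta\mathbf H\mathbf V^{(1)},$$
where $\boldsymbol\Delta$ is diagonal. Its $\nu\le K$ nonzero entries mark the relays.

**Step 1: At most $t$ nodes have $(1,0)^T$ in the span of their decoding vectors.**

This is the half-duplex form of the argument in [5]. Let $\mathcal A$ be the set of such nodes. They all listen in slot 1. By (6), each of them hears in that slot a nonzero combination of its own demands, plus only values that it has mapped.

Fix $k\in\mathcal A$ and a demand $j$ of $k$ that occurs in this combination. The vector $\mathbf v=\mathbf V^{(1)}\mathbf e_j$ has $s\ge1$ nonzero entries, all at transmitting nodes of $\mathcal T_j$. Hence at most $t-s$ nodes of $\mathcal A$ map $j$. Every remaining node $k'\ne k$ of $\mathcal A$ satisfies $\mathbf h_{k'}^T\mathbf v=0$. Since all minors of $\mathbf H$ are nonzero, there are at most $s-1$ of these. So $|\mathcal A|\le t$.

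The same argument shows that a one-slot round serves at most $t$ demands.

The nodes of $\mathcal A$ decode at most $2t$ demands. Let $\mathcal I$ be the set of the other $n$ demands. These have distinct destinations, and $\mathbf u_i=(\alpha_i,\beta_i)^T$ with $\beta_i\ne0$. Their destinations thus listen in slot 2, so $\mathbf D_{d_i}=0$.

**Step 2: The matrix $\mathbf V$ obtained by stacking $\mathbf V^{(1)}$ and $\mathbf V^{(2)}$, restricted to the columns in $\mathcal I$, has rank at least $n/\kappa$.**

This is a linear, group-level version of the converse in [2]. If $\mathbf V\mathbf v=0$, then the input $\mathbf v$ makes every signal zero. By (6), $v_i=0$ for any $i$ such that $\mathbf v$ vanishes on the demands mapped by $d_i$.

For a set $\mathcal S$ of groups, let $\mathcal I_{\mathcal S}$ consist of the $i\in\mathcal I$ for which $d_i$ and $\mathcal T_i$ lie within the groups of $\mathcal S$. Let $\rho(\mathcal S)$ be the rank of these columns of $\mathbf V$, and let $s_i=|\mathcal T_i|/L\le\kappa$. We prove by induction on $|\mathcal S|$ that
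$$\rho(\mathcal S)\ge\sum_{i\in\mathcal I_{\mathcal S}}1/s_i.$$
For $|\mathcal S|\le1$ the sum is empty.

For larger $\mathcal S$, choose a basis among the rows of this submatrix. Say that $\rho_G$ of the basis rows belong to nodes of group $G\in\mathcal S$, so that $\sum_G\rho_G=\rho(\mathcal S)$. Delete the columns mapped by $G$. Those $\rho_G$ rows become zero, so the remaining rank is at most $\rho(\mathcal S)-\rho_G$.

The remaining columns are $\mathcal I_{\mathcal S\setminus\{G\}}$ and the $n_G$ demands of $\mathcal I_{\mathcal S}$ destined for $G$. Every null vector on the remaining columns vanishes on those $n_G$ demands. Hence
$$\rho(\mathcal S)-\rho_G\ge n_G+\rho(\mathcal S\setminus\{G\}).$$
Summing over $G\in\mathcal S$ and using the induction hypothesis,
$$(|\mathcal S|-1)\rho(\mathcal S)\ge\sum_{i\in\mathcal I_{\mathcal S}}\left(1+\frac{|\mathcal S|-1-s_i}{s_i}\right)=(|\mathcal S|-1)\sum_{i\in\mathcal I_{\mathcal S}}\frac1{s_i}.$$
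This completes the induction. Taking $\mathcal S$ to be all groups proves the step.

**Step 3: Bounding $n$.**

We may assume $n\ge8t$. Let $\mathcal J$ index $m=\lceil n/\kappa\rceil$ independent columns of $\mathbf V$. Let $\mathcal B=\bigcup_{j\in\mathcal J}\mathcal T_j$, so that $|\mathcal B|\le mt$.

*Case $\nu<2mt$.* Then $\nu<4nL$. Lemma 3 gives $n\le\max\{1344t,\sqrt{640nt}\}$, so $n\le1344t$.

*Case $\nu\ge2mt$.* At least $|\mathcal B|$ relays lie outside $\mathcal B$. Suppose that $\mathbf v$ is supported on $\mathcal J$ and that $(\alpha_i\mathbf X^{(1)}+\beta_i\mathbf X^{(2)})\mathbf v=0$. The row of each relay $k\notin\mathcal B$ gives $\mathbf h_k^T\mathbf V^{(1)}\mathbf v=0$. The vector $\mathbf V^{(1)}\mathbf v$ is supported on $\mathcal B$, and all minors of $\mathbf H$ are nonzero, so $\mathbf V^{(1)}\mathbf v=0$. It follows that $\mathbf V^{(2)}\mathbf v=0$, and hence $\mathbf v=0$.

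Thus $r_i=m$ for every $i\in\mathcal I$. Lemma 2, without its last term, gives
$$nm\le K+2n+6tm\le K+8tm.$$
So $n(n-8t)\le K\kappa$, and $n\le\sqrt{K\kappa}+8t$.

Adding the demands of Step 1, every two-slot round serves at most $\sqrt{K\kappa}+1346t$ demands. Hence $g_2\le\frac12\sqrt{Kt/L}+673t$, which completes the proof of Theorem 1. ∎

## V. Conclusion

With linear two-slot rounds on a static channel, the nodes that GCMR leaves idle raise the optimal speedup from $t$ to $\frac12\sqrt{Kt/L}+O(t)$. Under linear computation costs, this improves the exponent of the execution time from $1/2$ to $2/3$.

### A. Overhead of relaying

A relay stores one slot of samples and multiplies them by one coefficient. It does no additional mapping or decoding. The coefficients require the channel gains to and from every relay, which on a static channel are measured once. Our results are high-SNR statements, and we have not bounded how the noise amplification grows with $K$.

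### B. Impact of grouping on distributed computing

Within one slot, it does not matter whether $t$ receivers are served by one antenna or by $L$. With relays it does, because the signal of each antenna must be neutralized at each unintended receiver. For $tL=o(K)$ this costs a factor $\sqrt L$, and Theorem 3 avoids almost all of that loss with polynomially many packets.

Our converse is limited to linear schemes and weakens as rounds grow. We have not determined the leading constant for more than two slots. Nor do we know whether linear rounds whose length grows with $K$ can exceed the order $\sqrt{Kt}$ on a static channel.
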